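\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\title{Continuity and parameter estimation in the rough Bessel model: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mishura and Yurchenko-Tytarenko proved that the Bessel process driven by a fractional Brownian motion with $H<1/2$ is continuous, and gave consistent estimators of its Hurst index, volatility (for known $H$) and drift coefficient $a>0$. We derive these results from one two-sided inequality, obtained by the ordinary chain rule. The inequality also gives an explicit modulus of continuity and shows that the process is almost surely equivalent to $\sqrt{2at}$ as $t\to\infty$.
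\end{abstract}

\section{Introduction}

A classical Bessel process of dimension $k>1$ solves the equation
\[
    dX(t)=\frac{k-1}{2X(t)}\,dt+dW(t),
\]
where $W$ is a Brownian motion; see \cite[Chapter XI]{RY}. Its rough counterpart is driven by a fractional Brownian motion $B^H$ with $H\in(0,\frac12)$, the centered Gaussian process with $B^H(0)=0$ and $\mathbb E[(B^H(t)-B^H(s))^2]=|t-s|^{2H}$. Because of the singularity at zero, this process is constructed by approximation \cite{MYT19,MR}. Given $x_0,a,\sigma>0$, one solves
\begin{equation}\label{eq:approx}
    X^H_\varepsilon(t)=x_0+\int_0^t\frac{a}{(X^H_\varepsilon(s))^++\varepsilon}\,ds+\sigma B^H(t),
\end{equation}
where $x^+=\max\{x,0\}$, and sets $X^H(t):=\lim_{\varepsilon\downarrow0}X^H_\varepsilon(t)$.

The limit was shown in \cite{MYT19} to be nonnegative and continuous almost everywhere. Song and Tortoriello \cite{ST} recently obtained these properties for a time-dependent drift. Mishura and Ralchenko \cite[Theorems 3.2 and 3.3]{MR} proved that, almost surely as $t\to\infty$,
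\[
    \liminf X^H(t)>0,\qquad \limsup\frac{X^H(t)}{\sqrt t}\ge\sqrt{2a},\qquad X^H(t)=o(t^\alpha)\ \text{ for }\alpha>\tfrac12,
\]
and they compared a simulated path with the curve $\sqrt{2at}$.

The main results of Mishura and Yurchenko-Tytarenko \cite{MYT23} are that $X^H$ is continuous everywhere, that its quadratic variations give consistent estimators of $H$ and (for known $H$) of $\sigma$, and that
\begin{equation}\label{eq:ahat}
    \widehat a(T):=\frac{X^H(T)}{\int_0^T\frac{dt}{X^H(t)}}\to a\quad\text{a.s.},\quad T\to\infty.
\end{equation}
In their proof, finiteness of $X^H$ comes from a case analysis with level-crossing times, nonnegativity is taken from \cite{MYT19}, and jumps are excluded by another level-crossing argument. For \eqref{eq:ahat}, they write an equation for $X^H$ with a reflection term and use the eventual positivity theorem of \cite{MR} to show that this term stops growing. They then bound the denominator from below by contradiction.

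We prove all these results under the same assumptions, without using any statement of \cite{MYT19,MR,MYT23}. The idea is to differentiate the square of $(X^H_\varepsilon)^+$ after replacing the noise by a constant. Taking the minimum and the maximum of the noise as this constant gives the two bounds of Lemma \ref{lem:key}, which are used as follows.
\begin{itemize}
    \item On short intervals, the upper bound gives a modulus of continuity. In particular, $X^H$ is locally H\"older continuous of every order below $H$.
    \item For the estimators of $H$ and $\sigma$, it is enough that the drift term is finite and monotone.
    \item On long intervals, the two bounds match and give $X^H(t)\sim\sqrt{2at}$. Substituting this into $\widehat a(T)$ proves \eqref{eq:ahat}, and the reflection term never enters.
\end{itemize}

Comparison with a constant driving function is a familiar way of bounding solutions of the Loewner equation; see \cite[Chapter 4]{Lawler} and, for that equation on the real line, \cite{Lind}. We borrow it from there: \eqref{eq:ode} below is a regularized real Loewner equation. For noise that is H\"older continuous of order above $\frac12$, upper bounds have been derived by applying the chain rule to powers of the solution itself \cite{HNS}. The closest such bound that we know is due to Mishura, Ralchenko and Yakovliev \cite[proof of Theorem 5]{MRY}. They bound the solution by $2G_t^*+(x_0^2+2at+6(G_t^*)^2)^{1/2}$, where $G^*$ is the running maximum of the absolute value of the noise. Their argument uses Young integrals, which are unavailable for $H<\frac12$. The estimators studied here are those of \cite{MYT23}, and our use of Fatou's lemma follows \cite{MYT19,MYT23}.

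Section \ref{sec:process} contains the inequality and the proof of continuity. The estimators of $H$ and $\sigma$ are treated in Section \ref{sec:hurst}, and the estimator of $a$ in Section \ref{sec:drift}.

\section{Paths of rough Bessel processes}\label{sec:process}

Throughout, $H\in(0,\frac12)$ and $x_0,a,\sigma>0$. By Kolmogorov's continuity theorem \cite[Theorem I.2.1]{RY}, we may assume that all paths of $B^H$ are locally H\"older continuous of every order below $H$, and we have $\mathbb E[\max_{[0,1]}|B^H|]<\infty$. In this section the path is fixed.

Put $f:=x_0+\sigma B^H$ and $Y_\varepsilon:=X^H_\varepsilon-f$. Then \eqref{eq:approx} becomes the ordinary differential equation
\begin{equation}\label{eq:ode}
    Y_\varepsilon'(t)=\frac{a}{(Y_\varepsilon(t)+f(t))^++\varepsilon},\qquad Y_\varepsilon(0)=0.
\end{equation}
Its right-hand side is positive, continuous and globally Lipschitz in the unknown. Hence it has a unique $C^1$ solution on $[0,\infty)$, and this solution is increasing.

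If $\delta<\varepsilon$, then $D:=Y_\varepsilon-Y_\delta$ satisfies $D'<0$ wherever $D\ge0$. Thus $(D^+)^2$ is non-increasing and starts at zero, so $Y_\varepsilon\le Y_\delta$. Consequently, as $\varepsilon\downarrow0$, the functions $Y_\varepsilon$ increase to a non-decreasing function $Y\colon[0,\infty)\to[0,\infty]$ with $Y(0)=0$. In the notation of \cite{MYT23}, $Y=aL^H$.

\begin{definition}
The \emph{rough Bessel process} is $X^H:=\lim_{\varepsilon\downarrow0}X^H_\varepsilon=f+Y$.
\end{definition}

\begin{lemma}\label{lem:key}
The function $Y$ is finite and, for all $0\le s\le t$,
\begin{equation}\label{eq:key}
    \sqrt{2at}-\max_{[0,t]}f\;\le\;Y(t)\;\le\;\max\Big\{Y(s),\,-\min_{[s,t]}f\Big\}+\sqrt{2a(t-s)}.
\end{equation}
\end{lemma}

\begin{proof}
The function $x\mapsto(x^+)^2$ has derivative $2x^+$. So, for any constant $c$,
\begin{equation}\label{eq:chain}
    \frac{d}{du}\big((Y_\varepsilon(u)+c)^+\big)^2
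    =2a\,\frac{(Y_\varepsilon(u)+c)^+}{(Y_\varepsilon(u)+f(u))^++\varepsilon}.
\end{equation}

For $c=\min_{[s,t]}f$, the fraction on the right is at most $1$ on $[s,t]$. Integrating and taking square roots, we get
\[
    Y_\varepsilon(t)+c\le(Y_\varepsilon(s)+c)^++\sqrt{2a(t-s)}.
\]
Subtracting $c$ and letting $\varepsilon\downarrow0$ gives the upper bound. Its case $s=0$ shows that $Y(t)<\infty$.

For $c=\max_{[0,t]}f+\varepsilon$, the fraction is at least $1$ on $[0,t]$, since $Y_\varepsilon\ge0$ and $\max_{[0,t]}f\ge x_0>0$. Hence $Y_\varepsilon(t)+c\ge\sqrt{2at}$, and letting $\varepsilon\downarrow0$ gives the lower bound.
\end{proof}

\begin{theorem}\label{th:cont}\hfill
\begin{enumerate}
    \item The process $X^H$ is finite and nonnegative, and $\int_0^t\frac{du}{X^H(u)}<\infty$ for every $t\ge0$.
    \item For all $0\le s\le t$,
    \begin{equation}\label{eq:modulus}
        0\le Y(t)-Y(s)\le f(s)-\min_{[s,t]}f+\sqrt{2a(t-s)}.
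    \end{equation}
    In particular, $L^H=Y/a$ is non-decreasing, and the paths of $L^H$ and $X^H$ are locally H\"older continuous on $[0,\infty)$ of every order below $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:ode} and Fatou's lemma, with the convention $1/0=\infty$,
\[
    \int_0^t\frac{a}{(X^H(u))^+}\,du\le Y(t)<\infty.
\]
In particular, $X^H>0$ almost everywhere. Given $t>0$, choose $s_n\uparrow t$ with $X^H(s_n)>0$. Then $Y(t)\ge Y(s_n)>-f(s_n)\to-f(t)$, so $X^H(t)\ge0$. Since also $X^H(0)=x_0>0$, the first claim follows.

For the second, subtract $Y(s)$ from the upper bound in \eqref{eq:key} and use $-Y(s)\le f(s)$. This gives \eqref{eq:modulus}. As $H<\frac12$, both $Y$ and $X^H=f+Y$ inherit the stated regularity from $f$.
\end{proof}

As in \cite{MYT23}, Dini's theorem now shows that $X^H_\varepsilon\to X^H$ uniformly on compact intervals.

\section{Estimators of the Hurst index and volatility}\label{sec:hurst}

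Fix $T>0$ and suppose that $X^H$ is observed at the times $t_k=kT/n$, $0\le k\le n$.

\begin{notation}
For a function $g$ on $[0,T]$, put
\begin{align*}
    V_1^n(g)&:=\sum_{k=0}^{n-1}\big(g(t_{k+1})-g(t_k)\big)^2,\\
    V_2^n(g)&:=\sum_{k=0}^{n-2}\big(g(t_{k+2})-2g(t_{k+1})+g(t_k)\big)^2.
\end{align*}
Let also $v_1:=1$ and $v_2:=4-2^{2H}$.
\end{notation}

\begin{lemma}\label{lem:qv}
For $i=1,2$,
\[
    n^{2H-1}T^{-2H}\,V_i^n(X^H)\xrightarrow{\mathbb P}\sigma^2v_i,\quad n\to\infty.
\]
\end{lemma}

\begin{proof}
Each $\sqrt{V_i^n}$ is a seminorm that vanishes on constants. The increments of $Y$ are nonnegative and add up to $Y(T)$. Bounding the $\ell^2$-norm by the $\ell^1$-norm, we therefore have
\begin{equation}\label{eq:seminorm}
    \Big|\sqrt{V_i^n(X^H)}-\sigma\sqrt{V_i^n(B^H)}\Big|\le\sqrt{V_i^n(Y)}\le2Y(T).
\end{equation}
Since $n^{H-1/2}\to0$, it suffices to show that $n^{2H-1}T^{-2H}V_i^n(B^H)\to v_i$ in probability.

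This is classical (see \cite[Chapter 2]{KMR}), and we include the computation. After multiplication by $(n/T)^H$, the $i$th order differences of $B^H$ on the grid form a centered stationary Gaussian sequence with covariance $r_i$, where
\begin{align*}
    r_1(k)&=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big),\\
    r_2(k)&=2r_1(k)-r_1(k+1)-r_1(k-1).
\end{align*}
Here $r_i(0)=v_i$ and $r_i(k)=O(|k|^{2H-2})$. Hence $n^{2H-1}T^{-2H}V_i^n(B^H)$ has mean $\frac{n-i+1}{n}v_i$ and variance
\begin{equation}\label{eq:variance}
    \frac2{n^2}\sum_{j,k=0}^{n-i}r_i(j-k)^2=O(1/n).
\end{equation}
Chebyshev's inequality completes the proof.
\end{proof}

The estimators of \cite{MYT23}, the second of which requires $H$ to be known, are
\[
    \widehat H:=\frac1{2\log2}\log\bigg(4-\frac{V_2^n(X^H)}{V_1^n(X^H)}\bigg),\qquad
    \widehat\sigma:=T^{-H}\sqrt{n^{2H-1}V_1^n(X^H)}.
\]
We set $\widehat H:=0$ if the first expression is undefined.

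\begin{theorem}\label{th:hurst}
As $n\to\infty$, $\widehat H\xrightarrow{\mathbb P}H$ and $\widehat\sigma\xrightarrow{\mathbb P}\sigma$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:qv}, $\widehat\sigma^2\to\sigma^2>0$ in probability. By the same lemma, the argument of the logarithm is defined with probability tending to one and converges in probability to $2^{2H}>0$.
\end{proof}

\begin{remark}
If $H$ is unknown, one can replace it by $\widehat H$ in $\widehat\sigma$, as is done in the simulations of \cite{MYT23}. The resulting estimator $(n/T)^{\widehat H-H}\,\widehat\sigma$ is also consistent. Indeed, by \eqref{eq:seminorm} and \eqref{eq:variance}, the error in Lemma \ref{lem:qv} is $O_{\mathbb P}(n^{H-1/2})$. Hence $\widehat H-H=O_{\mathbb P}(n^{H-1/2})$, and $(\widehat H-H)\log(n/T)\to0$ in probability.
\end{remark}

\section{Estimator of the drift parameter}\label{sec:drift}

Suppose now that the whole path of $X^H$ on $[0,T]$ is observed. By Theorem \ref{th:cont}, the denominator in \eqref{eq:ahat} is finite and positive for every $T>0$, so $\widehat a(T)$ is well defined. It involves neither $H$ nor $\sigma$. We write $g\sim h$ if $g/h\to1$.

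\begin{theorem}\label{th:drift}
With probability 1, as $T\to\infty$,
\[
    X^H(T)\sim\sqrt{2aT},\qquad\int_0^T\frac{dt}{X^H(t)}\sim\sqrt{\frac{2T}{a}},
\]
and therefore $\widehat a(T)\to a$.
\end{theorem}

\begin{proof}
Let $M(T):=\max_{[0,T]}|B^H|$. Lemma \ref{lem:key} with $s=0$ gives $|Y(T)-\sqrt{2aT}|\le\max_{[0,T]}|f|$, whence
\begin{equation}\label{eq:growth}
    \big|X^H(T)-\sqrt{2aT}\big|\le2x_0+2\sigma M(T).
\end{equation}
By the self-similarity of $B^H$,
\[
    \mathbb E\bigg[\sum_{k\ge0}2^{-k/2}M(2^k)\bigg]=\mathbb E[M(1)]\sum_{k\ge0}2^{k(H-1/2)}<\infty,
\]
so $2^{-k/2}M(2^k)\to0$ almost surely. Since $M$ is non-decreasing, $M(T)=o(\sqrt T)$, and \eqref{eq:growth} yields $X^H(T)\sim\sqrt{2aT}$.

Thus $1/X^H(t)\sim1/\sqrt{2at}$. Both functions are integrable on bounded intervals, the first by Theorem \ref{th:cont}, and the integral of the second diverges at infinity. The equivalence can therefore be integrated:
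\[
    \int_0^T\frac{dt}{X^H(t)}\sim\int_0^T\frac{dt}{\sqrt{2at}}=\sqrt{\frac{2T}a}.\qedhere
\]
\end{proof}

\begin{remark}
The proofs of \eqref{eq:key} and \eqref{eq:modulus} use only that $f$ is continuous and $f(0)>0$. The limit process is therefore continuous for every continuous noise starting at zero. If that noise is also $o(\sqrt t)$ as $t\to\infty$, the conclusions of Theorem \ref{th:drift} hold as well.
\end{remark}

\end{document}
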